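# Learning Two Symmetric Communities from Rare Polarization in Nonlinear Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many equilibria of a saturated opinion dynamics model are needed to detect communities when the edges, inputs, and parameters are unknown. The network is an assortative stochastic block model with $n$ agents, two identical communities, a fixed ratio of link probabilities, and expected degree $\Delta\ge\log^2n$. Influence is positive, isolated agents are monostable, and each discussion has independent centered Gaussian initial opinions and inputs. It is shown that, if the polarized mean-field state is stable, a discussion ends split along the communities with probability $\Theta(n^{-\kappa})$, for an explicit exponent $\kappa$. An algorithm that uses only the signs of the final opinions achieves almost exact recovery from $\omega(n^\kappa)$ equilibria. This order is optimal in two settings. With $o(n^\kappa)$ equilibria, no estimator beats random guessing from the signs if inputs are absent, or from the exact opinions if inputs are present and $\Delta\ge n^\kappa\log^{3/2}n$. In contrast, with inputs and with attention near the first bifurcation, order $\Delta/\log^{3/2}n$ equilibria are necessary. Thus, on dense networks with $\kappa<1$, stronger nonlinearity lowers the sample complexity by a polynomial factor.

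## I. Introduction

The links of a social network are often hidden, while the positions that its members finally take on many issues are recorded. It is natural to ask whether these outcomes reveal the communities, and how the answer depends on the nonlinearity of the interactions.

Xing, Bizyaeva, and Johansson [1] posed this question for the saturated opinion model of [2]. They showed that one equilibrium near the first bifurcation suffices in two situations: the communities differ in size and link probabilities, or the network is disassortative and influence is negative. The standard case of two identical assortative communities with positive influence remained unresolved. There the equilibrium is nearly constant, and clustering it fails in their experiments. Their second algorithm uses many equilibria, but it needs the inputs and the full model, and it has no performance guarantee.

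We solve this case, for a range of attention levels, without knowledge of the inputs or the model. Most discussions end in agreement, but a few end with the two communities on opposite sides. We find the order of the probability of this event, and give conditions under which waiting for it is the best that any method can do.

### A. Related Work

Blind community detection applies spectral methods to outputs of linear graph filters [3] or to transient snapshots of diffusions [4]. Gossip dynamics are treated in [5]. These methods do not exploit multistability.

For saturated interactions, Couthures et al. [6] proposed sampling polarized equilibria over independent topics to find communities, and tested this idea numerically. The paper [7] gives conditions under which prescribed initial states lead to separation. Large-network behavior and graphon approximations of nonlinear opinion dynamics are studied in [8], [9]. Polarized states of two coupled groups are also known for majority rules [10], [11]. To our knowledge, neither the order of the probability of polarization from an unbiased start nor the resulting sample complexity has been established for the model of [1].

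The closest mathematical result is due to Bakhtin and Chen [12]. In fixed dimension, they show that a diffusion with noise level $\epsilon$ leaves a repelling equilibrium along its second eigendirection with probability of order $\epsilon^{\lambda_1/\lambda_2-1}$. Our exponent has the same form with $\epsilon=n^{-1/2}$. Their theorem does not apply here: the dimension grows, the graph is random and fixed, and the initial opinions and inputs are of order one. We also use classical invariant cone arguments from hyperbolic dynamics [13].

### B. Contributions

Under Assumptions 1 and 2 below, and for Gaussian initial opinions and inputs, we prove three results.

1. If the polarized mean-field state is stable, polarization has probability $n^{-\kappa+o(1)}$ when $\Delta=\omega(\log n)$, and $\Theta(n^{-\kappa})$ when $\Delta\ge\log^2n$ (Theorem 1).
2. Under the same stability condition and for $\Delta\ge\log^2 n$, a parameter-free algorithm achieves almost exact recovery from the signs of $\omega(n^\kappa)$ equilibria (Theorem 2).
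3. Without inputs, this order is optimal among estimators that use signs. With inputs and $\Delta\ge n^\kappa\log^{3/2}n$, it is optimal among all estimators (Theorem 3 and Corollary 1).

In the single-equilibrium experiments of [1], higher attention reduces accuracy. Our results show that with several equilibria it can instead reduce the required sample size by a power of $n$.

### C. Outline

Section II describes the dynamics and the network, and Section III states the problem. Section IV gives the algorithm and the main results. Section V computes the exponent in examples, and Section VI concludes. Proofs are in the Appendix.

***Notation.*** The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For $\mathbf x,\mathbf y\in\mathbb R^n$, set $\langle\mathbf x,\mathbf y\rangle=\mathbf x^{\mathsf T}\mathbf y/n$ and $|\mathbf x|=\|\mathbf x\|/\sqrt n$. An $O(\cdot)$ term in $\mathbb R^n$ is measured in $|\cdot|$. Scalar functions act entrywise, and $\operatorname{sgn}(0)=1$. Positive constants $c,C$ may change between lines and do not depend on $n$ or the graph. "W.h.p." means with probability tending to one.

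## II. Preliminaries

### A. Nonlinear Opinion Dynamics

Let $A$ be the adjacency matrix of an undirected graph without self-loops. The opinions evolve according to

$$\dot{\mathbf x}=-d\mathbf x+uS(\alpha\mathbf x+\gamma A\mathbf x)+\mathbf b,\qquad S=\tanh. \tag{1}$$

Here $d>0$ is the damping, $u>0$ the attention, $\alpha\ge0$ the self weight, $\gamma$ the influence weight, and $\mathbf b$ a constant input. By rescaling time, $u$, and $\mathbf b$, we set $d=1$. We call $\operatorname{sgn}(x_i)$ the *vote* of agent $i$.

**Assumption 1.** The parameters $u$ and $\alpha$ are fixed and $c_0:=1-u\alpha>0$. As in [1], $\gamma=1/\Delta$, where $\Delta$ is the expected degree.

The condition $c_0>0$ ensures that an isolated agent has one equilibrium, so any multistability comes from the network. The next fact is a consequence of standard results (Appendix A).

**Proposition 1.** Every solution of (1) converges to an equilibrium. For each $\mathbf b$, the initial states whose limit has a Jacobian eigenvalue with positive real part form a Lebesgue null set.

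### B. Stochastic Block Model

**Definition 1.** Let $n$ be even, and let $\boldsymbol\sigma$ be uniform among the vectors in $\{\pm1\}^n$ with zero sum. The communities are $\mathcal V_\pm=\{i:\sigma_i=\pm1\}$. In the symmetric stochastic block model, distinct agents are linked independently, with probability $\ell_{\rm s}$ within a community and $\ell_{\rm d}$ across communities.

**Assumption 2.** The ratio $\theta=(\ell_{\rm s}-\ell_{\rm d})/(\ell_{\rm s}+\ell_{\rm d})\in(0,1)$ is fixed, and $\Delta=\omega(\log n)$.

Write

$$M=A/\Delta=P+E,\qquad P=(\mathbf 1\mathbf 1^{\mathsf T}+\theta\boldsymbol\sigma\boldsymbol\sigma^{\mathsf T})/n,\qquad \varepsilon=\Delta^{-1/2}+n^{-1/5}.$$

By [14, Theorem 5.2], $\|A-\mathbb E\{A\mid\boldsymbol\sigma\}\|\le C\sqrt\Delta$ w.h.p. Hence, for a suitable constant $C_0$, w.h.p. the graph is connected, $\|E\|\le C_0\Delta^{-1/2}$, and $\|M\|_F^2\le2n/\Delta$. We call such a graph *typical*.

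**Definition 2.** The accuracy of an estimate $\hat{\boldsymbol\sigma}\in\{\pm1\}^n$ is $(1+|\langle\boldsymbol\sigma,\hat{\boldsymbol\sigma}\rangle|)/2$. An estimator achieves *almost exact recovery* if its accuracy tends to $1$ in probability. It is *no better than chance* if its accuracy tends to $1/2$ in probability.

## III. Problem Formulation

The graph is drawn once, and $m$ independent discussions take place on it. In each discussion,

$$\mathbf x(0)\sim N(\mathbf 0,\tau_0^2I),\qquad\mathbf b\sim N(\mathbf 0,\tau^2I)$$

are independent and unobserved. The constants $\tau_0>0$ and $\tau\ge0$ are fixed, and $\tau=0$ is the case without inputs. Discussion $j$ ends at an equilibrium $\mathbf x^{(j)}$, with votes $\mathbf v^{(j)}=\operatorname{sgn}(\mathbf x^{(j)})$.

**Problem.** Find how large $m$ must be to recover the communities from the equilibria, or from the votes alone, and design an algorithm that attains this order.

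## IV. Detection Algorithm and Main Results

Assumptions 1 and 2 hold throughout this section.

### A. Probability of Polarization

An agent with input $\beta$, exposed to a constant social field $h$, settles at the unique solution $\xi(h,\beta)$ of

$$\xi=uS(\alpha\xi+h)+\beta.$$

With $B\sim N(0,\tau^2)$ and $G(\beta)=S'(\alpha\xi(0,\beta))$, define

$$F(h)=\mathbb E\{\xi(h,B)\},\qquad\chi(r)=\mathbb E\Big\{\frac{uG(B)}{r+1-u\alpha G(B)}\Big\}.$$

The function $F$ is odd, bounded, and increasing, and $F'$ is strictly decreasing on $[0,\infty)$ (Appendix A). On $[0,\infty)$, the function $\chi$ decreases from $\chi(0)=F'(0)$ to $0$.

Suppose that $\theta F'(0)>1$. Then there are unique $p_1,p_2>0$ and $r_1>r_2>0$ with

$$p_1=F(p_1),\quad p_2=F(\theta p_2),\quad\chi(r_1)=1,\quad\chi(r_2)=1/\theta.$$

The numbers $p_1$ and $p_2$ are the amplitudes of agreement and polarization. The numbers $r_1$ and $r_2$ are the rates at which these two patterns grow in an undecided population. Set

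$$\kappa=\frac{r_1-r_2}{2r_2}. \tag{2}$$

We say that the *polarized mean-field state is stable* if

$$\theta F'(0)>1\quad\text{and}\quad F'(\theta p_2)<1. \tag{3}$$

Let $\mu_1(\mathbf x)=\langle\mathbf 1,\mathbf x\rangle$ and $\mu_2(\mathbf x)=\langle\boldsymbol\sigma,\mathbf x\rangle$. An equilibrium is an *agreement* if $(\mu_1,\mu_2)$ is within $\sqrt\varepsilon$ of $(\pm p_1,0)$. It is *polarized* if $(\mu_1,\mu_2)$ is within $\sqrt\varepsilon$ of $(0,\pm p_2)$.

**Theorem 1.** Suppose that $\theta F'(0)>1$. There is a constant $C_*$ such that, for all large $n$ and every typical graph, the outcome of one discussion satisfies the following.

(i) $\mathbb P\{\text{not an agreement}\mid A,\boldsymbol\sigma\}\le C_*n^{-\kappa+C_*\varepsilon}$.

(ii) If (3) holds, then $\mathbb P\{\text{polarized}\mid A,\boldsymbol\sigma\}\ge C_*^{-1}n^{-\kappa-C_*\varepsilon}$.

In particular, if (3) holds and $\Delta\ge\log^2n$, both probabilities are $\Theta(n^{-\kappa})$.

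**Remark 1.** Both patterns start with amplitude about $n^{-1/2}$. Polarization needs time $T=\log n/(2r_2)$ to develop. Agreement grows faster, so it wins unless its initial amplitude falls in a window of width $e^{-r_1T}=n^{-1/2-\kappa}$. This window is far narrower than the error $\Delta^{-1/2}$ of the mean-field approximation, so approximating trajectories is not enough to prove the theorem.

*Proof Sketch:* We condition on everything except the two community averages of $\mathbf x(0)$. In the resulting plane, exactly one point near the origin stays undecided forever. It is an odd Lipschitz function of the conditioned variables, and so lies within $O(n^{-1/2})$ of the origin. Around it, the exact flow expands area at rate $r_1+r_2$. Comparison and reflection arguments identify the outcome from the direction of exit. See Appendix B. ∎

### B. Detection from Close Votes

Algorithm 1 keeps the discussions whose vote is nearly tied, aligns them, and takes a majority for each agent.

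> **Algorithm 1** (Detection Based on Close Votes)
>
> **Input:** Votes $\mathbf v^{(1)},\dots,\mathbf v^{(m)}$.
> **Output:** Community estimate $\hat{\boldsymbol\sigma}$.
>
> 1. Let $\mathcal K$ be the set of $j\le\min\{m,e^{n^{1/4}}\}$ with $|\langle\mathbf 1,\mathbf v^{(j)}\rangle|\le1/\log\log n$. If $\mathcal K$ is empty, return $\mathbf 1$.
> 2. With $j_0=\min\mathcal K$, return
> $$\hat{\boldsymbol\sigma}=\operatorname{sgn}\Big(\sum_{j\in\mathcal K}\operatorname{sgn}\big(\langle\mathbf v^{(j)},\mathbf v^{(j_0)}\rangle\big)\,\mathbf v^{(j)}\Big).$$

**Theorem 2.** If (3) holds and $m=\omega(n^{\kappa+C_*\varepsilon})$, then Algorithm 1 achieves almost exact recovery.

### C. Limits of Detection

With inputs, the agreement equilibria also fluctuate, and their covariance depends on the communities. The next theorem bounds what can be learned from them. It applies even to estimators that know the model and all its parameters.

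**Theorem 3.**

(i) Let $\tau=0$, $\theta F'(0)>1$, and $m=o(n^{\kappa-C_*\varepsilon})$. Then w.h.p. all $m$ equilibria equal one positive vector up to sign. Every estimator based on the votes is no better than chance.

(ii) Let $\tau>0$ and $m=o(\Delta/\log^{3/2}n)$. Every estimator based on the exact equilibria is no better than chance in each of the following cases:

- (ii.a) $\theta F'(0)>1$ and $m=o(n^{\kappa-C_*\varepsilon})$;
- (ii.b) $\theta F'(0)<1$.

Since $n^\varepsilon=O(1)$ for $\Delta\ge\log^2n$, Theorems 2 and 3 give the following.

**Corollary 1.** Suppose that (3) holds and $\Delta\ge\log^2n$. Algorithm 1 achieves almost exact recovery if $m=\omega(n^\kappa)$. If $m=o(n^\kappa)$, then no estimator is better than chance

- from the votes, when $\tau=0$;
- from the exact equilibria, when $\tau>0$ and $\Delta\ge n^\kappa\log^{3/2}n$.

**Remark 2.** We have $F'(0)\le u/(1-u\alpha)$, so case (ii.b) covers all $u<1/(\alpha+\theta)$. This range contains the bifurcation point $u=1/(\alpha+1)$ considered in [1]. On dense networks with hidden inputs, every method then needs nearly $n$ equilibria. This is consistent with the poor accuracy of covariance-based methods reported in [1].

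## V. Explicit Examples

If $\alpha\tau=0$, then $G(B)=1$. The condition $\theta F'(0)>1$ becomes $u(\alpha+\theta)>1$, and

$$r_1=u(\alpha+1)-1,\qquad r_2=u(\alpha+\theta)-1,\qquad\kappa=\frac{1-\theta}{2(\alpha+\theta-1/u)}.$$

The exponent decreases with attention, and tends to $\ell_{\rm d}/(\ell_{\rm s}-\ell_{\rm d})$ as $1/u\downarrow\alpha$.

In this case, $0<\kappa\le1$ implies (3). Indeed, $y=p_2/u$ satisfies $1+r_2=\operatorname{artanh}(y)/y$, and $F'(\theta p_2)<1$ is equivalent to $1+r_1<1/(1-y^2)$. If $\kappa\le1$, then

$$1+r_1\le1+3r_2=1+\sum_{j\ge1}\frac{3y^{2j}}{2j+1}<\frac1{1-y^2}.$$

*The network simulated in [1].* Take $\ell_{\rm s}=0.3$, $\ell_{\rm d}=0.05$, $\alpha=1$, and no inputs. The number of vote vectors needed has order $n^{1/2}$ at $u=0.7$, and order $n^{1/4}$ at $u=0.875$.

*A threshold for a sublinear exponent.* Take $\alpha=0$, $\tau>0$, $\Delta=\Theta(n)$, and $u\theta\ne1$. By Theorems 2 and 3, almost exact recovery from $O(n^\beta)$ equilibria is possible for some $\beta<1$ if and only if

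$$u(3\theta-1)>2.$$

Such an attention level exists exactly when $\ell_{\rm s}>2\ell_{\rm d}$.

## VI. Conclusion

For two symmetric communities with a stable polarized state, the probability of polarization follows a power law in the network size. Under the conditions of Corollary 1, its inverse is the sample complexity of blind detection, and the votes alone attain it. Our bounds do not match when (3) fails, or when inputs are present and $\Delta=o(n^\kappa\log^{3/2}n)$. Bistable agents ($u\alpha>1$), bounded degrees, and more than two communities are not treated here.

## Appendix

Write $W=\alpha I+M$, $\mathbf e_1=\mathbf 1$, $\mathbf e_2=\boldsymbol\sigma$, $\theta_1=1$, and $\theta_2=\theta$. The average of $\mathbf x$ over $\mathcal V_\pm$ is $\mu_\pm=\mu_1\pm\mu_2$. On $\mathcal V_\pm$, the vector $P\mathbf x$ equals

$$h_\pm=\mu_1\pm\theta\mu_2=\tfrac{1+\theta}2\mu_\pm+\tfrac{1-\theta}2\mu_\mp. \tag{4}$$

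### A. Proof of Proposition 1 and Properties of $F$

Solutions of (1) are bounded. Hence $\mathbf q=\mathbf x-\mathbf b$ eventually stays in a compact subset of $(-u,u)^n$. On this cube,

$$\mathcal L(\mathbf q)=\sum_i\int_0^{q_i}S^{-1}(t/u)\,dt-\tfrac12(\mathbf q+\mathbf b)^{\mathsf T}W(\mathbf q+\mathbf b)$$

is analytic. By the mean value theorem, $\dot q_i=-k_i(t)\partial_i\mathcal L$, where $k_i(t)$ lies between two positive constants. A precompact trajectory of this form converges, by the Łojasiewicz theorem under an angle condition [15, Theorem 2.2].

For a $C^1$ diffeomorphism, the orbits that converge to fixed points with an eigenvalue of modulus greater than one start in a null set [16, Theorem 2]. Applying this to the time-one map proves the second claim.

Let $Y$ be the inverse of $y\mapsto y-u\alpha S(y)$. Then $\xi(h,\beta)=\beta+uS(Y(h+\alpha\beta))$. So $\xi$ is Lipschitz and odd in $(h,\beta)$, and $F$ is odd and bounded. Moreover,

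$$F'(h)=\mathbb E\{\psi(h+\alpha B)\},\qquad\psi=\frac{uS'(Y)}{1-u\alpha S'(Y)}.$$

The function $\psi$ is positive, even, and strictly decreasing on $[0,\infty)$. This settles the case $\alpha\tau=0$. Otherwise, let $\varphi$ be the density of $\alpha B$. For $h>0$,

$$F''(h)=\int_0^\infty\psi'(t)[\varphi(t-h)-\varphi(t+h)]\,dt<0.$$

### B. Proof of Theorem 1

Fix $\boldsymbol\sigma$ and a typical graph, and let $n$ be large. Derivatives of norms are understood as right derivatives. The proof has seven steps.

**Step 1. Conditioning and comparison.** Write

$$\mathbf x(0)=\mathbf y+s_1\mathbf 1+s_2\boldsymbol\sigma,\qquad\mathbf y\perp\mathbf 1,\boldsymbol\sigma.$$

Then $s=(s_1,s_2)\sim N(0,\tau_0^2I_2/n)$ is independent of $\mathbf g=(\mathbf y,\mathbf b)$. Denote the solution by $\mathbf x(t;s)$.

Let $\nu=N(0,\tau_0^2)\otimes N(0,\tau^2)$. Call $\mathbf g$ *good* if, in each community, the empirical law of $(y_i,b_i)$ is within $\varepsilon$ of $\nu$ in the quadratic Wasserstein distance. For $n/2$ independent samples from $\nu$, the expected squared distance is $O(n^{-1/2})$ [17, Theorem 1]. Removing $s$ changes the distance by $O(\|s\|)$, and the distance is $O(1)$-Lipschitz in $\mathbf g$ for the norm $|\mathbf g|=|\mathbf y|+|\mathbf b|$. Gaussian concentration therefore gives

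$$\mathbb P\{\mathbf g\text{ is not good}\}\le Ce^{-cn^{3/5}}. \tag{5}$$

The good set is symmetric under $\mathbf g\mapsto-\mathbf g$. From now on $\mathbf g$ is good. The average of a Lipschitz function of $(y_i,b_i)$ over either community then differs from its $\nu$-mean by at most $\varepsilon$ times its Lipschitz constant. Also, $|\mathbf x(t;s)|\le C$ for $\|s\|\le1$.

Every equilibrium satisfies $|\mathbf x|\le C$ and $\mathbf x=\xi(M\mathbf x,\mathbf b)$. Hence

$$|\mathbf x-\xi(P\mathbf x,\mathbf b)|\le C\Delta^{-1/2},\qquad\mu_\pm=F(h_\pm)+O(\varepsilon). \tag{6}$$

**Lemma 1.** Let $\|s\|\le1$, and let $\mathbf H$ equal $H_\pm$ on $\mathcal V_\pm$. For either sign, if $h_\pm\ge H_\pm$ along the solution during $[t',t]$, then

$$\mu_\pm(\mathbf x(t))\ge F(H_\pm)-2e^{-c_0(t-t')}|\mathbf x(t')-\xi(\mathbf H,\mathbf b)|-C\varepsilon.$$

If $h_\pm\le H_\pm$, the corresponding upper bound holds.

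*Proof.* For $i\in\mathcal V_\pm$, let $q_i=\max\{\xi(H_\pm,b_i)-x_i,0\}$. Since $S$ is increasing and $1$-Lipschitz, $\dot q_i\le-c_0q_i+u|(E\mathbf x)_i|$. Integrate, and average over the community. The upper bound is proved in the same way. ∎

**Step 2. Coordinates near the undecided state.** Let $\boldsymbol\zeta=\xi(\mathbf 0,\mathbf b)$ and $D_*=\operatorname{diag}(G(b_i))$. Since $\xi(0,\cdot)$ is odd, $|M\boldsymbol\zeta|\le C\varepsilon$.

Let $\mathbf x$ and $\mathbf x'$ solve (1) up to additive errors. Their difference $\mathbf q$ solves

$$\dot{\mathbf q}=(-I+uD(t)W)\mathbf q+\mathbf f, \tag{7}$$

where $\mathbf f$ is the difference of the errors. The matrix $D$ is diagonal, and its entries are averages of $S'$. Thus $0\le D\le I$ and

$$|(D-D_*)\mathbf 1|\le C(|\mathbf x-\boldsymbol\zeta|+|\mathbf x'-\boldsymbol\zeta|+\varepsilon). \tag{8}$$

Below, $\delta=\delta(t)$ denotes any upper bound on $|(D(t)-D_*)\mathbf 1|+\varepsilon$, and $R=\operatorname{diag}(r_1,r_2)$.

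**Lemma 2.** There are a linear map $a:\mathbb R^n\to\mathbb R^2$ and a seminorm $w$ such that $c|\mathbf q|\le\|a\|+w\le C|\mathbf q|$ and

$$\mu_k(\mathbf q)=a_k+O(w+\varepsilon\|a\|). \tag{9}$$

When $\delta$ is small enough, solutions of (7) satisfy

$$\begin{aligned}\|\dot a-Ra\|&\le C\delta(\|a\|+w)+C|\mathbf f|,\\ \dot w&\le-c_0w+C\delta(\|a\|+w)+C|\mathbf f|.\end{aligned} \tag{10}$$

The maps $a$ and $w$ are the same for $\mathbf g$ and $-\mathbf g$.

*Proof.* The functions

$$\varrho_k=\frac{\theta_kuG}{r_k+1-u\alpha G},\qquad k=1,2,$$

are positive, even, bounded, and Lipschitz, with $\mathbb E\{\varrho_k(B)\}=1$. Let $\boldsymbol\rho_k$ have entries $e_{k,i}\varrho_k(b_i)$. Then $\mu_j(\boldsymbol\rho_k)$ equals $1+O(\varepsilon)$ if $j=k$, and $O(\varepsilon)$ otherwise. So $P\boldsymbol\rho_k=\theta_k\mathbf e_k+O(\varepsilon)$. Since $(\alpha I+P)\boldsymbol\rho_k$ has bounded entries, the definition of $\varrho_k$ gives

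$$(-I+uDW)\boldsymbol\rho_k=r_k\boldsymbol\rho_k+O(\delta).$$

If $\alpha>0$, set $Q=\alpha I+P$ and $\hat L=-I+uDQ$. If $\alpha=0$, then $D_*=I$, and we set $Q=I$ and $\hat L=-I+uP$. In both cases, $\hat L$ is within $C\delta$ of $-I+uDW$ in operator norm. It is self-adjoint for the inner product $\langle\cdot,Q\,\cdot\rangle$, whose norm is equivalent to $|\cdot|$.

At most two eigenvalues of $\hat L$ exceed $-c_0$. This is immediate for $\alpha=0$. For $\alpha>0$, the matrix $DQ$ has the same spectrum as $\alpha D+D^{1/2}PD^{1/2}$, and $P$ has rank two.

In this inner product, $\boldsymbol\rho_1$ and $\boldsymbol\rho_2$ have norms of order one and inner product $O(\varepsilon)$. Change $\boldsymbol\rho_2$ by $O(\varepsilon)\boldsymbol\rho_1$ to make them orthogonal. Decompose $\mathbf q=a_1\boldsymbol\rho_1+a_2\boldsymbol\rho_2+\mathbf q^\perp$ orthogonally, and let $w$ be the norm of $\mathbf q^\perp$. This gives (9).

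By self-adjointness, $\hat L=R\oplus L^\perp+O(\delta)$, where $L^\perp$ is the compression of $\hat L$ to the orthogonal complement. By Weyl's inequality, the third largest eigenvalue of $R\oplus L^\perp$ is at most $-c_0+C\delta<0$. Since $r_1,r_2>0$, we obtain $L^\perp\le-c_0+C\delta$, and (10) follows. ∎

**Step 3. The initial phase.** Let $\mathbf z$ solve the uncoupled equation $\dot{\mathbf z}=-\mathbf z+uS(\alpha\mathbf z)+\mathbf b$ with $\mathbf z(0)=\mathbf y$. Then $z_i(t)=Z_t(y_i,b_i)$, where $Z_t$ is odd and is Lipschitz uniformly in $t$. Hence $|M\mathbf z(t)|\le C\varepsilon$, so $\mathbf z$ solves (1) up to an error $O(\varepsilon)$ at all times. It contracts to $\boldsymbol\zeta$ at rate $c_0$.

**Lemma 3.** There is a constant $K\ge1$ with the following property. Fix $t_0>0$, and let $\mathcal B\subset\mathbb R^2$ be a closed disc about $0$ whose constant radius is small enough. For $s,s'\in\mathcal B$, the vector $\mathbf x(t_0;s)-\mathbf x(t_0;s')$ satisfies

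$$w\le\tfrac12K\|a\|,\qquad\|a-N_0(s-s')\|\le\tfrac12\|N_0(s-s')\|.$$

Here $N_0$ is diagonal, with entries between two positive constants that depend on $t_0$. The constant $K$ does not depend on $t_0$.

*Proof.* For $k=1,2$, let $\phi=\phi_k(t,y,\beta)$ solve

$$\dot\phi=-\phi+uS'(\alpha Z_t)(\alpha\phi+\theta_k\bar\phi),\qquad\phi(0)=1,\qquad\bar\phi=\int\phi\,d\nu.$$

This linear equation preserves order. We first show that $0<\phi\le C\bar\phi$ uniformly in $t$.

Since $\theta_k\chi(0)>1$, there are a compact set $\mathcal S\subset\mathbb R^2$ and $\lambda\in(0,1)$ such that

$$\underline\phi=\mathbb I_{\mathcal S}\,\frac{\theta_ku\lambda G}{1-u\alpha\lambda G}$$

has $\nu$-mean at least one. On $\mathcal S$, we have $S'(\alpha Z_t)\ge c$ for all $t$, and $S'(\alpha Z_t)\ge\lambda G$ after some constant time $t_*\ge1$. So $\underline\phi$ is a subsolution after time $t_*$.

Because $\dot\phi\ge-\phi$, we have $\bar\phi(t)\ge e^{-(t-t')}\bar\phi(t')$ for $t\ge t'$. Integrating the equation on $\mathcal S$ then gives $\phi(t'+t_*)\ge c\bar\phi(t')\underline\phi$. By comparison, $\bar\phi(t)\ge c\bar\phi(t')$ for all $t\ge t'$. Therefore

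$$\phi(t)\le e^{-c_0t}+u\int_0^te^{-c_0(t-t')}\bar\phi(t')\,dt'\le C\bar\phi(t).$$

In the rest of this proof, $O(\cdot)$ terms may depend on $t_0$. For $t\le t_0$, Gronwall's inequality gives

$$\mathbf x(t;s)-\mathbf z(t)=O(\|s\|+\varepsilon). \tag{11}$$

The function $\phi_k(t,\cdot)$ is bounded and Lipschitz. So the vector $\boldsymbol\phi_k$ with entries $e_{k,i}\phi_k(t,y_i,b_i)$ solves the variational equation along $\mathbf x(t;s)$ up to $O(\|s\|+\varepsilon)$. Hence

$$\partial_{s_k}\mathbf x(t_0;s)=\boldsymbol\phi_k(t_0)+O(\|s\|+\varepsilon).$$

Up to $O(\varepsilon)$, the vector $Q\boldsymbol\rho_j$ is $\mathbf e_j$ multiplied entrywise by a bounded Lipschitz function of $b_i$ that is at least $\theta$. Thus $a_k(\boldsymbol\phi_k)\ge c\bar\phi_k$, while $a_j(\boldsymbol\phi_k)=O(\varepsilon)$ for $j\ne k$. Also $|\boldsymbol\phi_k|\le C\bar\phi_k$. These constants $c,C$ do not depend on $t_0$. Take $N_0=\operatorname{diag}(a_k(\boldsymbol\phi_k(t_0)))$ and integrate from $s'$ to $s$. ∎

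**Step 4. Expansion of area.** We record two consequences of (10).

**Lemma 4.** Suppose that $\delta\le\delta_0$ on $[t_1,t_2]$, where $\delta_0$ is small enough. The following hold, with constants independent of $\delta_0$.

(i) With $\bar f=\sup|\mathbf f|$,

$$|\mathbf q(t)|\le C\big(e^{-c(t-t_1)}w(t_1)+e^{-c(t_2-t)}\|a(t_2)\|+\bar f\big).$$

If $t_2=\infty$ and $\mathbf q$ is bounded, the middle term is absent, and $\|a(t_1)\|\le C\delta_0w(t_1)+C\bar f$.

(ii) If $|\mathbf f|\le\delta\|a\|$, $a(t_1)\ne0$, and $w(t_1)\le K\|a(t_1)\|$, then

$$\frac w{\|a\|}\le\min\{K,\ Ke^{-c_0(t-t_1)}+C\delta_0\},\qquad\|\dot a-Ra\|\le C\delta\|a\|.$$

*Proof.* (i) Let $2c=\min\{c_0,r_2\}$ and $X=\|a\|+w$. Let $k(t)$ be the expression in parentheses. Integrating (10) forward for $w$ and backward for $a$ gives

$$X(t)\le Ck(t)+C\delta_0\int_{t_1}^{t_2}e^{-2c|t-t'|}X(t')\,dt'.$$

Since $k(t')\le e^{c|t-t'|}k(t)$, we get $\sup X/k\le C+C\delta_0\sup X/k$. This proves the bound. For the last claim, let $t_2\to\infty$ and insert the bound into the backward integral for $a(t_1)$.

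(ii) The ratio $\lambda=w/\|a\|$ satisfies $\dot\lambda\le-c_0\lambda+C\delta(1+\lambda)^2$. This is negative at $\lambda=K$, and both claims follow. ∎

We now fix constants in the following order. First choose $\delta_0$ small. Then choose $\eta>0$ much smaller than $\delta_0$, and small enough that

$$F(H)\ge F(\theta H)\ge(1+2c_1)H\quad\text{for }0\le H\le\eta, \tag{12}$$

where $c_1=(\theta F'(0)-1)/4$. Next choose $t_0$ with $|\mathbf z(t_0)-\boldsymbol\zeta|\le\eta$ for all good $\mathbf g$. Write $a(t;s)$ and $w(t;s)$ for the coordinates of $\mathbf x(t;s)-\mathbf z(t)$. By (11), we can choose $\mathcal B$ in Lemma 3, with radius at most one, so that $\|a(t_0;s)\|+w(t_0;s)\le\eta/2$ on $\mathcal B$. Constants introduced from now on may depend on these choices.

For $s\in\mathcal B$, define

$$t_e(s)=\inf\{t\ge t_0:\|a(t;s)\|=\eta\},\qquad U_T=\{s\in\mathcal B:t_e(s)>T\}.$$

While $\|a\|,w\le\eta$, the bound (8) allows $\delta\le\delta_0$. By (10), $w$ decreases when $w=\eta$, and $\|a\|$ strictly increases when $\|a\|=\eta$. So $w\le\eta$ until time $t_e$, and $t_e:\mathcal B\to[t_0,\infty]$ is continuous.

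**Lemma 5.** There is a constant $T_1$ such that, for $T\ge T_1$, the map $a(T;\cdot)$ is a diffeomorphism from $U_T$ onto $\{\|a\|<\eta\}$, with

$$|\det\partial_sa(T;s)|=e^{(r_1+r_2)T+O(1+\varepsilon T)}. \tag{13}$$

Exactly one $s^*\in\mathcal B$ has $t_e(s^*)=\infty$, and

$$\|s-s^*\|\le Ce^{-(r_2-C\varepsilon)T}\quad\text{on }U_T. \tag{14}$$

For $t\ge t_0$, the trajectory $\mathbf x^\circ(t)=\mathbf x(t;s^*)$ satisfies

$$\|a(t;s^*)\|\le\eta/2,\qquad|\mathbf x^\circ-\mathbf z|+|\mathbf x^\circ-\boldsymbol\zeta|\le C(e^{-ct}+\varepsilon). \tag{15}$$

*Proof.* If $t_e(s)\ge T$, Lemma 4(i) gives

$$|\mathbf x(t;s)-\boldsymbol\zeta|\le C(e^{-ct}+e^{-c(T-t)}+\varepsilon)\quad\text{on }[t_0,T].$$

For the difference of two such trajectories, we may therefore take $\int_{t_0}^T\delta\,dt\le C(1+\varepsilon T)$. Lemmas 3 and 4(ii) yield

$$\|a(T;s)-a(T;s')\|\ge ce^{(r_2-C\varepsilon)T}\|s-s'\|. \tag{16}$$

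The same lemmas apply to each tangent vector. So $N=\partial_sa$ is invertible and satisfies $\|\dot NN^{-1}-R\|\le C\delta$. Liouville's formula gives (13).

To prove surjectivity, take $s\in\partial\mathcal B$. By Lemma 3 with $s'=0$ and by (11), $a(t_0;s)$ is within $\frac23\|N_0s\|$ of $N_0s$, and $w\le K\|a\|$ at time $t_0$. The forcing $O(\varepsilon)$ is smaller than $\delta_0\|a\|$ for large $n$. By Lemma 4(ii), $\|a\|$ grows exponentially, so $t_e(s)\le T_1$ for a constant $T_1$.

The maps $\Gamma_t(s)=a(\min\{t,t_e(s)\};s)$ are jointly continuous and do not vanish on $\partial\mathcal B$. They all have winding number one there, because $\Gamma_{t_0}$ does. For $T\ge T_1$, the map $\Gamma_T$ sends $\partial\mathcal B$ into the circle of radius $\eta$. Its image therefore contains the open disc, whose preimage is $U_T$. Injectivity follows from (16).

The compact sets $\{t_e\ge T\}$ are nonempty and nested. By (16), they intersect in one point $s^*$, and (14) holds. Lemma 4(i) with $t_2=\infty$ gives (15). ∎

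**Step 5. Location of $s^*$.** By uniqueness and the oddness of the flow, $s^*(-\mathbf g)=-s^*(\mathbf g)$. We claim that $s^*$ is $O(1)$-Lipschitz on the good set. Since $s^*$ is bounded, it suffices to consider good $\mathbf g,\mathbf g'$ with $|\mathbf g-\mathbf g'|\le\eta$.

Use the coordinates of $\mathbf g$. The difference $\mathbf q$ of the two trajectories $\mathbf x^\circ$ is bounded. After time $t_0$, it solves (7) with $\mathbf f=\mathbf b-\mathbf b'$ and $\delta\le\delta_0$. Since $\delta_0$ is small, Lemma 4(i) gives

$$\|a(\mathbf q(t_0))\|\le K^{-1}w(\mathbf q(t_0))+C|\mathbf g-\mathbf g'|.$$

By Gronwall's inequality, $\mathbf q(t_0)=\mathbf q'+O(|\mathbf g-\mathbf g'|)$, where

$$\mathbf q'=\mathbf x(t_0;s^*(\mathbf g))-\mathbf x(t_0;s^*(\mathbf g'))$$

and both terms are computed with the data $\mathbf g$. Lemma 3 gives $w(\mathbf q')\le K\|a(\mathbf q')\|/2$. Hence

$$c\|s^*(\mathbf g)-s^*(\mathbf g')\|\le\|a(\mathbf q')\|\le C|\mathbf g-\mathbf g'|,$$

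which proves the claim.

Extend $s^*$ to a Lipschitz function of all $\mathbf g$, and take the odd part of the extension. This function has mean zero and equals $s^*$ on the good set. Gaussian concentration yields

$$\mathbb P\{\mathbf g\text{ is good},\ \|s^*\|>\lambda\}\le Ce^{-cn\lambda^2},\qquad\lambda>0. \tag{17}$$

**Step 6. The outcome after exit.**

**Lemma 6.** There are positive constants $c,C,\iota,T_2$, with $\iota\le\eta/8$, such that the following hold for $s\in\mathcal B$.

(a) If $T=t_e(s)<\infty$ and $\|s-s^*\|\le ce^{-(r_2+C\varepsilon)T}$, the outcome is an agreement.

(b) Suppose that (3) holds. If $T\ge T_2$, $s\in U_T$, $\|s\|\le\varepsilon$, and $a(T;s)\in[-\iota,\iota]\times[\eta/3,\eta/2]$, the outcome is polarized.

*Proof.* Let $\hat a(t)=a(\mathbf x(t;s)-\mathbf x^\circ(t))$. By (15), in both cases $\|\hat a(T)\|\ge\eta/4$, provided that $T_2$ is large. Gronwall's inequality then gives $\|s-s^*\|\ge ce^{-CT}$. By decreasing the constant $c$ in (a), we may therefore assume that $T\ge T_2$ in that case too.

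Lemma 4(ii) applies on $[t_0,T]$. Since $r_1>r_2$ and $\delta_0$ is small, it has two consequences:

- The sector $|\hat a_1|\ge4|\hat a_2|$ is forward invariant, and $|\hat a_1|$ increases in it.
- The sector $|\hat a_1|\le|\hat a_2|$ is backward invariant, and $|\hat a_2|$ increases in it.

Let $L$ be a constant, put $t_1=T-L$, and take $T_2$ large depending on $L$. On $[t_1,T]$, we have $c(L)\le\|\hat a\|\le2\eta$ for some $c(L)>0$. On the same interval, (9), (15), and Lemma 4(ii) give

$$|\mu_k(\mathbf x)-\hat a_k|\le\|\hat a\|/10,\qquad|\mathbf x-\boldsymbol\zeta|\le C_1\|\hat a\|, \tag{18}$$

where $C_1$ does not depend on $L$.

*(a)* Suppose that $|\hat a_1(t_1)|<4|\hat a_2(t_1)|$. This inequality then holds on all of $[t_0,t_1]$, where consequently $\frac d{dt}\log|\hat a_2|\le r_2+C\delta$. It follows that

$$c(L)\le\|\hat a(t_1)\|\le Ce^{(r_2+C\varepsilon)T}\|s-s^*\|.$$

For suitable constants in (a), this contradicts the hypothesis.

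So $\hat a(t_1)$ lies in the first sector. Assume that $H=\hat a_1(t_1)/2$ is positive; the other sign is symmetric. Then $c\le H\le\eta$. By (4) and (18), $h_\pm>H$ on $[t_1,T]$. Also

$$|\mathbf x(t_1)-\xi(H\mathbf 1,\mathbf b)|\le C_2H,$$

where $C_2$ does not depend on $L$. Choose $L$ so that $2C_2e^{-c_0L}\le c_1$.

Suppose that $\min h_\pm$ first returns to $H$ at a time $t>T$. Lemma 1 and (12) give $\mu_\pm(\mathbf x(t))\ge(1+c_1)H-C\varepsilon>H$. This contradicts (4). Hence the limiting equilibrium has $h_\pm\ge H$.

For this equilibrium, (4) and (6) give

$$\min h_\pm\ge F(\min h_\pm)-C\varepsilon,\qquad\max h_\pm\le F(\max h_\pm)+C\varepsilon.$$

Since $H\ge c$ and $F$ is strictly concave on $[0,\infty)$, we get $h_\pm=p_1+O(\varepsilon)$. The outcome is an agreement.

*(b)* We first show that $\mu_1$ stays small. The law $\nu$ is symmetric and $\mathbf g$ is good, so the empirical law in $\mathcal V_+$ is within $2\varepsilon$ of the reflected empirical law in $\mathcal V_-$. An optimal coupling of these laws can be taken to be a matching. Thus there is an involution $\pi$ exchanging the communities such that the map $(J\mathbf x)_i=-x_{\pi(i)}$ satisfies

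$$|J\mathbf y-\mathbf y|+|J\mathbf b-\mathbf b|\le C\varepsilon.$$

The isometry $J$ commutes with $P$ and $S$, so $J\mathbf x(t)$ solves (1) up to $O(\varepsilon)$. Up to $O(\varepsilon)$, it fixes $\mathbf z(t)$, $\boldsymbol\zeta$, and $\boldsymbol\rho_2$, and it reverses $\boldsymbol\rho_1$. Hence $\mathbf q=\mathbf x-J\mathbf x$ satisfies $|\mathbf q(t_0)|\le C\varepsilon$ and $\|a(\mathbf q(T))\|\le2\iota+C\varepsilon$.

Apply Lemma 4(i) on $[t_0,T]$, and Gronwall's inequality afterwards. Since $\mu_1(\mathbf q)=2\mu_1(\mathbf x)$,

$$|\mu_1(\mathbf x(t))|\le Ce^{C\max\{t-T,0\}}(\iota+\varepsilon),\qquad t\ge t_0. \tag{19}$$

Next we follow $\mu_2$. By (15), $\hat a_2(T)\ge|\hat a_1(T)|$, so this inequality holds on $[t_1,T]$. Put $H=\hat a_2(t_1)/2\in[c,\eta]$. By (18), $\mu_2>H$ on $[t_1,T]$ and $|\mathbf x(t_1)-\xi(\theta H\boldsymbol\sigma,\mathbf b)|\le C_2H$, where $C_2$ is chosen to cover both (a) and (b).

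By (3), there are $\lambda>0$ and $\vartheta<1$ with $F'\le\vartheta$ on $[\theta p_2-\lambda,\theta p_2+\lambda]$. The iterates of $h\mapsto F(\theta h)$ converge to $p_2$, uniformly on compact subsets of $(0,\infty)$. Fix a constant $k_0$ such that $k_0$ iterations bring both $H$ and the a priori upper bound on $\mu_2$ within $\lambda/4$ of $p_2$.

Take a large constant $L'$, and let $T'=T+(k_0+1)L'$. By (19), choosing $\iota$ last makes

$$\iota'=\varepsilon+\sup_{t_0\le t\le T'}|\mu_1(\mathbf x(t))|$$

as small as needed. Suppose that $\mu_2\ge H'$ on $[t',t]\subset[t_1,T']$. Lemma 1 with $H_\pm=\pm(\theta H'-\iota')$ gives

$$\mu_2(\mathbf x(t))\ge F(\theta H')-2e^{-c_0(t-t')}|\mathbf x(t')-\xi(\theta H'\boldsymbol\sigma,\mathbf b)|-C\iota'. \tag{20}$$

The corresponding upper bound holds if $\mu_2\le H'$.

With $H'=H$ and $t'=t_1$, the first-return argument of (a) shows that $\mu_2>H$ on $[t_1,T']$. Now apply (20) and its counterpart $k_0$ times, with $t'=t-L'$. Each application replaces the two bounds on $\mu_2$ by their images under $h\mapsto F(\theta h)$, up to an error $C(e^{-c_0L'}+\iota')$, and shortens the time interval from the left by $L'$. For large $L'$ and small $\iota$, we obtain

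$$\max_\pm|\mu_\pm\mp p_2|<\lambda\quad\text{on }[T'-L',T'].$$

While this inequality holds, (4) gives $|h_\pm\mp\theta p_2|\le\lambda$. After time $T'$, Lemma 1 then gives

$$|\mu_\pm\mp p_2|\le\vartheta\lambda+Ce^{-c_0L'}+C\varepsilon<\lambda.$$

So the inequality holds forever. At the limit, (6) gives $(1-\vartheta)\max_\pm|\mu_\pm\mp p_2|\le C\varepsilon$. The outcome is polarized. ∎

**Step 7. Integration.** For (i), the events that $\mathbf g$ is not good or that $s\notin\mathcal B$ are negligible by (5) and the Gaussian tail bound. The event $s=s^*$ has probability zero.

Put $r^+=r_2+C\varepsilon$ and $r^-=r_1+r_2-C\varepsilon$. Consider the points $s$ with $t_e(s)\in(j,j+1]$ whose outcome is not an agreement. By Lemma 5, they have area at most $Ce^{-r^-j}$. By Lemma 6(a), they satisfy $\|s-s^*\|\ge\lambda_j:=ce^{-r^+j}$.

The density of $s$ is at most $Cn$ everywhere. If $\|s^*\|\le\lambda_j/2$, it is at most $Cne^{-cn\lambda_j^2}$ at these points. By (17), the total probability is at most

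$$Cn\sum_{j\ge0}e^{-r^-j}\exp(-cne^{-2r^+j})\le Cn^{1-r^-/(2r^+)}\le Cn^{-\kappa+C\varepsilon}.$$

The first inequality follows by centering the sum at $j=\log n/(2r^+)$.

For (ii), by (5) and (17), with probability at least $1/2$ the vector $\mathbf g$ is good and $\|s^*\|\le Cn^{-1/2}$. Take $T=\log n/(2(r_2-C\varepsilon))$. By (14), every $s\in U_T$ has $\|s\|\le Cn^{-1/2}\le\varepsilon$, so the density of $s$ is at least $cn$ on $U_T$.

By Lemma 5, the preimage of the rectangle in Lemma 6(b) has area at least $ce^{-(r_1+r_2+C\varepsilon)T}$. Hence polarization has probability at least

$$cne^{-(r_1+r_2+C\varepsilon)T}\ge cn^{-\kappa-C\varepsilon}.\qquad∎$$

### C. Proof of Theorem 2

Fix a typical graph. We may assume that $m\le e^{n^{1/4}}$. By (5) and Proposition 1, w.h.p. every discussion has good data and a limit that is not linearly unstable.

At an equilibrium, $x_i$ has the sign of $b_i+uS((M\mathbf x)_i)$. Let $V(h)=\mathbb E\{\operatorname{sgn}(B+uS(h))\}$. Suppose that $(h_+,h_-)$ is within $\lambda$ of a fixed point $(\bar h_+,\bar h_-)$ with nonzero coordinates, where $\varepsilon\le\lambda=o(1)$. Then

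$$v_i=\operatorname{sgn}(b_i+uS(\bar h_{\sigma_i}))\quad\text{for all but }O(\sqrt\lambda\,n)\text{ agents}, \tag{21}$$

$$\langle\mathbf 1,\mathbf v\rangle=\tfrac12\big(V(\bar h_+)+V(\bar h_-)\big)+O(\sqrt\lambda). \tag{22}$$

Indeed, by Chebyshev's inequality, only an $O(\lambda)$ fraction of agents have $|(M\mathbf x)_i-\bar h_{\sigma_i}|>\sqrt\lambda$. Test functions with Lipschitz constant $O(\lambda^{-1/2})$ show that only an $O(\sqrt\lambda)$ fraction have $|b_i+uS(\bar h_{\sigma_i})|\le u\sqrt\lambda$. This proves (21), and approximating the sign by such test functions gives (22).

By (22), a polarized equilibrium has $|\langle\mathbf 1,\mathbf v\rangle|=O(\varepsilon^{1/4})$, so the algorithm keeps it. Theorem 1(ii) then shows that $|\mathcal K|\to\infty$ in probability.

Conversely, take any sequence of kept equilibria as $n\to\infty$. Along a subsequence, $h_\pm\to\bar h_\pm$. By (4) and (6),

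$$\bar h_\pm=\tfrac{1+\theta}2F(\bar h_\pm)+\tfrac{1-\theta}2F(\bar h_\mp).$$

If one coordinate vanishes, both do, and $|\mathbf x-\boldsymbol\zeta|\to0$. By Lemma 4(ii), the linearized solution starting from $\boldsymbol\rho_1$ then grows exponentially. This is impossible, since the equilibrium is not linearly unstable.

So both coordinates are nonzero, and (22) gives $V(\bar h_+)+V(\bar h_-)=0$. If $\tau=0$, the coordinates have opposite signs. If $\tau>0$, then $V$ is odd and strictly increasing, so $\bar h_+=-\bar h_-=\pm\theta p_2$. In either case, (21) shows that, uniformly over $j\in\mathcal K$, there are signs $t_j$ with

$$\mathbf v^{(j)}=\operatorname{sgn}\big(\mathbf b^{(j)}+t_juS(\theta p_2)\boldsymbol\sigma\big)+o(1).$$

Let $V_0=V(\theta p_2)>0$. For each $j\le m$ and $t=\pm1$, write

$$t\operatorname{sgn}\big(\mathbf b^{(j)}+tuS(\theta p_2)\boldsymbol\sigma\big)=V_0\boldsymbol\sigma+\mathbf n^{j,t}.$$

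The entries of $\mathbf n^{j,t}$ are independent, centered, and bounded by $2$, and different $j$ are independent. By Hoeffding's inequality and a union bound, w.h.p. all $\langle\mathbf n^{j,t},\boldsymbol\sigma\rangle$ and all $\langle\mathbf n^{j,t},\mathbf n^{j',t'}\rangle$ with $j\ne j'$ are at most $n^{-1/3}$ in absolute value.

It follows that $\operatorname{sgn}\langle\mathbf v^{(j)},\mathbf v^{(j_0)}\rangle=t_jt_{j_0}$ for all $j\in\mathcal K$. The average of the aligned votes is therefore within $2|\mathcal K|^{-1/2}+o(1)$ of $t_{j_0}V_0\boldsymbol\sigma$ in the norm $|\cdot|$. Its signs agree with $t_{j_0}\boldsymbol\sigma$ on all but $o(n)$ agents. ∎

### D. Proof of Theorem 3

If $\hat{\boldsymbol\sigma}$ is independent of $\boldsymbol\sigma$, Hoeffding's inequality for sampling without replacement gives

$$\mathbb P\{|\langle\boldsymbol\sigma,\hat{\boldsymbol\sigma}\rangle|\ge\lambda\}\le2e^{-n\lambda^2/4}. \tag{23}$$

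In cases (i) and (ii.a), Theorem 1(i) shows that w.h.p. all outcomes are agreements.

*1) Proof of (i).* Consider an agreement with $\mu_1>0$. By (6), $|\mathbf x-p_1\mathbf 1|=o(1)$. So $\mathbf q=\max\{-\mathbf x,\mathbf 0\}$ is supported on $o(n)$ agents, and $\langle\mathbf q,M\mathbf q\rangle=o(1)|\mathbf q|^2$.

The equilibrium equation gives $\mathbf q\le uW\mathbf q$ entrywise. Thus $|\mathbf q|^2\le(u\alpha+o(1))|\mathbf q|^2$, and $\mathbf q=\mathbf 0$. If $x_i=0$, all neighbors of $i$ also have opinion zero. Connectivity therefore gives $\mathbf x>\mathbf 0$.

The positive equilibrium is unique. Otherwise there would be two, $\mathbf x$ and $\mathbf x'$, with $\lambda=\min_ix_i/x_i'<1$. At a minimizing index, strict concavity gives $x_i\ge uS(\lambda(W\mathbf x')_i)>\lambda x_i'$, a contradiction.

By oddness, the two signs are equally likely. Given a typical graph, the sequence of votes is thus within $o(1)$ in total variation of independent uniform draws from $\{\mathbf 1,-\mathbf 1\}$. The claim follows from (23).

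*2) Proof of (ii).* We compare the law of an equilibrium with a law that does not depend on the graph. Put $\varepsilon_1=\sqrt{\log n/\Delta}$ and $\Lambda=n\log^{3/2}n/\Delta$. For a large constant $C$, let

$$\mathcal X=\{\mathbf x:\ \|\mathbf x\|_\infty\le C\sqrt{\log n},\ |\mathbf x|\le C,\ |\mu_2(\mathbf x)|\le C\varepsilon_1\}.$$

**Step 1. All samples lie in $\mathcal X$ w.h.p.** Note that $m\le n$. The first two conditions follow from $\|\mathbf x-\mathbf b\|_\infty\le u$.

By Gaussian concentration and a $1/n$-net, the community averages of $\xi(h,b_i)$ are within $C\sqrt{\log n/n}$ of $F(h)$, uniformly over bounded $h$, with probability $1-O(n^{-2})$. The first part of (6) then gives $\mu_\pm=F(h_\pm)+O(\varepsilon_1)$. Subtracting these two equations,

$$|\mu_2|\le\theta F'(\tilde h)|\mu_2|+C\varepsilon_1$$

for some $\tilde h$ between $h_-$ and $h_+$. The factor $\theta F'(\tilde h)$ is at most a constant smaller than one. In (ii.b) this follows from $F'\le F'(0)$, and in (ii.a) it follows from $F'(p_1)<1$. Hence $|\mu_2|\le C\varepsilon_1$.

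**Step 2. A bound on the density.** Fix $\boldsymbol\sigma$ and a typical graph. Let $\varphi_\tau$ be the $N(0,\tau^2)$ density. An equilibrium satisfies $\mathbf b=\Psi(\mathbf x):=\mathbf x-uS(W\mathbf x)$. By the area formula, whichever equilibrium the dynamics selects, its law has a density

$$p_A(\mathbf x)\le|\det(I-uDW)|\prod_i\varphi_\tau(\Psi_i(\mathbf x)),\qquad D=\operatorname{diag}(S'(W\mathbf x)).$$

Factor $I-uDW=(I-u\alpha D)(I-N)$, where $N=u(I-u\alpha D)^{-1}DM$. Then $\operatorname{tr}N=0$ and $\|N\|_F^2\le Cn/\Delta$. Applying $t\le e^{t-1}$ to the squared singular values of $I-N$ gives

$$|\det(I-N)|\le\exp(-\operatorname{tr}N+\|N\|_F^2/2).$$

Consequently,

$$p_A(\mathbf x)\le e^{Cn/\Delta}\prod_if(x_i,(M\mathbf x)_i),$$

where

$$f(t,h)=\varphi_\tau(t-uS(\alpha t+h))\,(1-u\alpha S'(\alpha t+h))$$

is the density of $\xi(h,B)$. The first two $h$-derivatives of $\log f$ are bounded by $C(1+|t|)$.

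Let $\mathcal H$ be a $1/n$-net of $[-C,C]$ with $O(n)$ points. Partition $\mathcal X$ according to the point $h\in\mathcal H$ nearest to $\mu_1(\mathbf x)$. On the part indexed by $h$, the vector

$$M\mathbf x-h\mathbf 1=E\mathbf x+(\mu_1-h)\mathbf 1+\theta\mu_2\boldsymbol\sigma$$

has squared Euclidean norm at most $Cn\varepsilon_1^2$. Put $q_h(\mathbf x)=\prod_if(x_i,h)$ and $l_i=\partial_h\log f(x_i,h)$. On this part, Taylor's formula gives

$$p_A\le q_he^{C\Lambda+\Xi},\qquad\Xi=\mathbf l^{\mathsf T}E\mathbf x+C\varepsilon_1\big(|\mathbf l^{\mathsf T}\mathbf 1|+|\mathbf l^{\mathsf T}\boldsymbol\sigma|\big). \tag{24}$$

**Step 3. Change of measure.** Let $\tilde{\mathbf x}=\mathbf x-F(h)\mathbf 1$. Under $q_h$, the pairs $(l_i,\tilde x_i)$ are independent, centered, and uniformly sub-Gaussian. By the symmetry of $E$,

$$\mathbf l^{\mathsf T}E\mathbf x=F(h)\,\mathbf l^{\mathsf T}E\mathbf 1+\tfrac14(\mathbf l+\tilde{\mathbf x})^{\mathsf T}E(\mathbf l+\tilde{\mathbf x})-\tfrac14(\mathbf l-\tilde{\mathbf x})^{\mathsf T}E(\mathbf l-\tilde{\mathbf x}).$$

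For a vector $\mathbf w$ with independent, centered, uniformly sub-Gaussian entries, the Hanson–Wright inequality [18, Section 6.2] gives

$$\mathbb E\exp\big(t(\mathbf w^{\mathsf T}E\mathbf w-\mathbb E\{\mathbf w^{\mathsf T}E\mathbf w\})\big)\le C\exp(Ct^2\|E\|_F^2),\qquad|t|\le c/\|E\|.$$

Here $\|E\|\to0$ and $\|E\|_F^2\le Cn/\Delta$. The diagonal entries of $E$ are $O(1/n)$, so both quadratic forms have mean $O(1)$. Every fixed multiple of each remaining term of $\Xi$ has exponential moment at most $2e^{Cn\varepsilon_1^2}$, by sub-Gaussianity. Hölder's inequality therefore gives $\int e^{2\Xi}q_h\le e^{C\Lambda}$.

The density $q=|\mathcal H|^{-1}\sum_hq_h$ depends on neither $A$ nor $\boldsymbol\sigma$. By (24) and $\log|\mathcal H|\le C\Lambda$,

$$\int_{\mathcal X}p_A^2/q\le e^{C\Lambda}.$$

Fix an estimator and $\lambda>0$. Consider the event that the graph is typical, all samples lie in $\mathcal X$, and $|\langle\boldsymbol\sigma,\hat{\boldsymbol\sigma}\rangle|\ge\lambda$. Apply the Cauchy–Schwarz inequality to the $m$ conditionally independent samples, and average over $(A,\boldsymbol\sigma)$ using Jensen's inequality. Under $q^{\otimes m}$ the estimate is independent of $\boldsymbol\sigma$, so (23) bounds the probability of this event by

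$$e^{Cm\Lambda}\big(2e^{-n\lambda^2/4}\big)^{1/2}.$$

This tends to zero because $m\Lambda=o(n)$. Together with Step 1, this proves (ii). ∎

## References

[1] Y. Xing, A. Bizyaeva, and K. H. Johansson, "Learning communities from equilibria of nonlinear opinion dynamics," in *IEEE Conference on Decision and Control*, 2024. arXiv:2409.08004.

[2] A. Bizyaeva, A. Franci, and N. E. Leonard, "Nonlinear opinion dynamics with tunable sensitivity," *IEEE Transactions on Automatic Control*, vol. 68, no. 3, pp. 1415–1430, 2022.

[3] H.-T. Wai, S. Segarra, A. E. Ozdaglar, A. Scaglione, and A. Jadbabaie, "Blind community detection from low-rank excitations of a graph filter," *IEEE Transactions on Signal Processing*, vol. 68, pp. 436–451, 2019.

[4] M. T. Schaub, S. Segarra, and J. N. Tsitsiklis, "Blind identification of stochastic block models from dynamical observations," *SIAM Journal on Mathematics of Data Science*, vol. 2, no. 2, pp. 335–367, 2020.

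[5] Y. Xing and K. H. Johansson, "Almost exact recovery in gossip opinion dynamics over stochastic block models," in *IEEE Conference on Decision and Control*, pp. 2421–2426, 2023.

[6] A. Couthures, A. Varma Jayakumar, V. S. Varma, I.-C. Morărescu, S. Lasaulce, and A. Girard, "Social learning community detection with nonlinear interaction," arXiv:2606.00268, 2026.

[7] A. Couthures, I.-C. Morărescu, V. S. Varma, S. Lasaulce, and A. Girard, "Recursive neighbor pruning: Decentralized community detection with certified behavior from saturated opinion dynamics," arXiv:2610.34316, 2026.

[8] Y. Xing, A. Bizyaeva, and K. H. Johansson, "Behavior of nonlinear opinion dynamics over large networks," arXiv:2609.14086, 2026.

[9] "Nonlinear opinion dynamics over graphons," arXiv:2612.16030, 2026.

[10] R. Lambiotte and M. Ausloos, "Coexistence of opposite opinions in a network with communities," arXiv:physics/0703266, 2007.

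[11] P. L. Krapivsky and S. Redner, "Divergence and consensus in majority rule," arXiv:2103.04248, 2021.

[12] Y. Bakhtin and H.-B. Chen, "Atypical exit events near a repelling equilibrium," *The Annals of Probability*, vol. 49, 2021. arXiv:1911.06437.

[13] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.

[14] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *The Annals of Statistics*, vol. 43, no. 1, pp. 215–237, 2015.

[15] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM Journal on Optimization*, vol. 16, no. 2, pp. 531–547, 2005.

[16] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Mathematical Programming*, vol. 176, pp. 311–337, 2019.

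[17] N. Fournier and A. Guillin, "On the rate of convergence in Wasserstein distance of the empirical measure," *Probability Theory and Related Fields*, vol. 162, pp. 707–738, 2015.

[18] R. Vershynin, *High-Dimensional Probability: An Introduction with Applications in Data Science*. Cambridge University Press, 2018.
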